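\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\dref#1{(\ref{#1})}
\def\one{\mathbf{1}}
\def\RR{\mathbf{R}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\fF{\mathfrak{F}}
\def\fG{\mathfrak{G}}
\def\qed{\hfill$\blacksquare$}
\begin{document}

\begin{center}
{\LARGE\bf Graph and Size Limits for Global Consensus of Lipschitz Multi-Agent Systems under Linear Relative-State Protocols}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.6cm

{\noindent\small {\bf Abstract}: This paper determines the sets of communication graphs on which identical Lipschitz agents can reach global consensus under the standard static linear relative-state protocol, when the gain may be chosen freely for each graph. A family of unweighted, strongly connected directed graphs is such a set for some agent if and only if it is closed under Laplacian quotients. Second-order single-input agents realize every such family. Next, for each $M\geq2$, an explicit piecewise linear third-order agent is given for which a two-step design achieves global $H_\infty$ consensus on every balanced, strongly connected graph with at most $M$ nodes. For more than $M$ of these agents, no finite-dimensional linear time-invariant relative-state protocol achieves global consensus, even a centralized one. Nor is a finite $H_\infty$ performance attained by any finite-dimensional, continuously differentiable, time-invariant relative-state protocol started at rest. Hence the matrix inequality assumed by Li, Liu, Fu and Xie cannot be replaced by solvability on all balanced networks up to any fixed size. Unbalanced graphs and other sets of network sizes are also treated.}

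\section{Introduction}

Consensus protocols are commonly designed in two steps, one for the agent dynamics and one for the communication graph. For continuous-time linear agents with relative-state feedback, this separation loses nothing. If the agent is stabilizable, one feedback gain serves every graph with a directed spanning tree, provided that the coupling is strong enough \cite{li2010,ma2010}. In particular, if two linear agents can be brought to consensus, then so can any number of them.

The same design has been carried over to nonlinear agents. Second-order Lipschitz agents are treated in \cite{yu2010}. Li, Liu, Fu and Xie \cite{source} consider Lipschitz agents of any order. They show that if one linear matrix inequality (LMI) is feasible, then one gain gives global consensus on all strongly connected graphs. A second LMI gives a guaranteed $H_\infty$ performance on the balanced ones. Adaptive coupling weights are introduced in \cite{li2013}. A stabilizability condition on a single nonlinear agent is shown in \cite{andrieu} to be necessary for exponential synchronization, and sufficient conditions are given there under further assumptions. It is natural to ask whether, as in the linear case, the hypothesis of \cite{source} can be weakened to solvability for two agents, or for all small networks.

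Several obstructions are known in other settings. Wu and Chua \cite{wuchua} conjectured that the synchronization threshold of an array is determined by that of a pair and one Laplacian eigenvalue. This fails for a prescribed coupling matrix, because strong coupling can destabilize short-wavelength modes \cite{pecora}. Limitations for linear agents arise with output feedback \cite{tuna,xia}, in discrete time \cite{you}, and with fixed gains on growing sparse graphs \cite{tegling}. These obstructions act on the individual Laplacian modes of a linear or linearized network. They do not distinguish a large complete graph, with rescaled coupling, from a pair.

In this paper, we allow the full gain matrix to depend on the graph and on the nonlinearity, and determine which graph families can occur. It is well known that a network contains its quotients as invariant subsystems \cite{stewart,schaub}, so consensus on a graph implies consensus on its quotients. We prove that, for strongly connected graphs and the protocol of \cite{source}, no other implication holds for all Lipschitz agents. We then construct an agent for which the $H_\infty$ conclusion of \cite{source} holds on all balanced, strongly connected graphs with at most $M$ nodes, while larger groups cannot reach global consensus. Unlike the size effects in \cite{pecora,tegling}, this limit survives every choice of graph, edge gains and finite-dimensional linear time-invariant relative-state controller. The nonlinearities used are Lipschitz but not smooth. The agents exhibiting these failures do not satisfy the LMIs of \cite{source}.

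Section 2 fixes the notation. Section 3 classifies the possible graph families, and Section 4 establishes the size limit. Section 5 deals with unbalanced graphs and general sets of sizes. Examples and conclusions follow in Sections 6 and 7.

\section{Concepts and Notation}

We write $\one$ for the all-ones vector, $\mathbf e_i$ for the $i$-th unit vector, and $\|\cdot\|$ for the Euclidean norm. Let $y^+=\max\{y,0\}$, $\bar q=\frac1N\one^Tq$ and $\cM=I_N-\frac1N\one\one^T$. Scalar functions act on vectors entrywise.

A graph $\cG$ is directed and has nodes $1,\dots,N$, with $N\geq2$. We set $a_{ij}=1$ if $j\neq i$ is a neighbor of $i$, and $a_{ij}=0$ otherwise. The Laplacian $\cL=\cL_\cG$ is given by $(\cL y)_i=\sum_ja_{ij}(y_i-y_j)$. The graph is balanced if $\one^T\cL=0$. The countable set of all strongly connected graphs is denoted by $\fG$.

\medskip
{\bf Lemma 1} \cite{ren2005,yu2010}. If $\cG$ has a directed spanning tree, then zero is a simple eigenvalue of $\cL$, the other eigenvalues have positive real parts, and there is a nonnegative vector $r$ with $r^T\cL=0$ and $r^T\one=1$. If $\cG\in\fG$, then $r$ is positive, and $R=\mathrm{diag}(r)$ satisfies $y^TR\cL y\geq0$ for all $y$. In that case there is also a largest number $a(\cL)>0$ such that $y^TR\cL y\geq a(\cL)y^TRy$ whenever $r^Ty=0$. If $\cG\in\fG$ is balanced, then $r=\one/N$ and $a(\cL)=\lambda_2(\frac{\cL+\cL^T}2)$.

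\medskip
For $\cG\in\fG$, the matrix $NI-\cL$ is nonnegative and irreducible. Therefore
\begin{equation}\label{W}
W_\cG=(I+\cL)^{-1}=\sum_{l\geq0}\frac{(NI-\cL)^l}{(N+1)^{l+1}}
\end{equation}
has positive entries and unit row sums.

As in \cite{source}, the agents and the protocol are
\begin{align}
\dot x_i&=Ax_i+D_1f(x_i)+Bu_i+\omega_i,\label{agent}\\
u_i&=cK\sum_{j=1}^Na_{ij}(x_i-x_j),\qquad i=1,\dots,N,\label{prot}
\end{align}
where $f$ is globally Lipschitz and $c>0$. The performance variables are $z_i=x_i-\frac1N\sum_jx_j$. The disturbance and output matrices of \cite{source} are taken to be identities. A finite performance for this choice gives a finite performance for any other.

\medskip
{\bf Definition 1}. A protocol achieves \emph{global consensus} if, for $\omega=0$, $z(t)\to0$ from every initial state. It has \emph{$H_\infty$ performance} $\gamma$ if, from the zero initial state and for every nonzero square integrable $\omega$, the solution exists on $[0,\infty)$ and
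\begin{equation}\label{perf}
\int_0^\infty\|z\|^2dt<\gamma^2\int_0^\infty\|\omega\|^2dt.
\end{equation}
The \emph{consensus family} of an agent is the set of $\cG\in\fG$ on which \dref{prot} achieves global consensus for some $c$ and $K$.

\medskip
{\bf Definition 2}. Let $\cG,\cH\in\fG$. For a map $\pi$ from the nodes of $\cG$ to those of $\cH$, define the matrix $\Pi$ by $(\Pi y)_i=y_{\pi(i)}$. We call $\cH$ a \emph{quotient} of $\cG$ if
\begin{equation}\label{quot}
\cL_\cG\Pi=\kappa\Pi\cL_\cH
\end{equation}
for some surjective $\pi$ and some $\kappa>0$.

\medskip
The fibers of $\pi$ then form an external equitable partition \cite{schaub}. The quotients of $\cG$ with the same number of nodes as $\cG$ are exactly the graphs isomorphic to it.

\medskip
{\bf Lemma 2} \cite{kechris}. Every nonempty compact metric space is a continuous image of the Cantor set. The Cantor set has countably many clopen (closed and open) subsets, and they form a base of its topology. In a completely metrizable space, a countable intersection of dense open sets is dense.

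\medskip
{\bf Lemma 3}. Let $E\subseteq\RR^2$ be closed and contain $\RR\times\{0\}$. Then
$$\phi_E(y,q)=\mathrm{sgn}(q)\,\mathrm{dist}((y,q),E)$$
has Lipschitz constant 1, vanishes exactly on $E$, and satisfies the sector condition
\begin{equation}\label{sector}
\phi(y,q)^2\leq q\,\phi(y,q).
\end{equation}

{\bf Proof.} The distance to $E$ is at most $|q|$, which gives \dref{sector}. It is 1-Lipschitz and vanishes exactly on $E$. For points on opposite sides of the axis, the values of $\phi_E$ differ by at most $|q|+|q'|=|q-q'|$. \qed

\medskip
If $\phi$ is Lipschitz and satisfies \dref{sector}, then a solution of $\dot q=-\phi(y(t),q)$ keeps its sign and has nonincreasing modulus. It therefore converges.

\section{Graph Families for Consensus without Disturbances}

Let $\fF\subseteq\fG$ be closed under quotients. Consider the second-order agents
\begin{equation}\label{two}
\dot y_i=-y_i^++p(q_i)+u_i,\qquad \dot q_i=-\phi_E(y_i,q_i),
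\end{equation}
where $p(q)=\sqrt{1+q^2}-1$. They have the form \dref{agent} with $A=0$, $D_1=I$, $B=[1\;\;0]^T$ and Lipschitz constant $\sqrt3$.

The state $q_i$ moves toward zero unless the agent lies in $E$. We shall place in $E$ the points of a nonconsensus equilibrium for every graph outside $\fF$ and every relevant gain. There are uncountably many gains. The difficulty is to prevent the graphs in $\fF$ from assembling equilibria of their own out of these points.

Write $cK=-[k_1\;\;k_2]$. For $\cH\in\fG$, $k=(k_1,k_2)\in(0,\infty)\times\RR$, and a vector $\vartheta$ indexed by the nodes of $\cH$, let
\begin{equation}\label{Y}
Y(\cH,k,\vartheta)=(I+k_1\cL_\cH)^{-1}\big(p(\vartheta)-k_2\cL_\cH\vartheta\big).
\end{equation}
If this vector is positive, then the closed loop on $\cH$ has $\dot y=0$ at $(y,q)=(Y,\vartheta)$.

\medskip
{\bf Lemma 4}. Let $\cG\in\fF$, $\cH\in\fG\setminus\fF$ and $k_1>0$. Let $\pi$ map a nonempty set $J$ of nodes of $\cG$ into the nodes of $\cH$. Fix numbers $q_j$ for $j\notin J$, and put $q_j=\vartheta_{\pi(j)}$ for $j\in J$. Then the set of $\vartheta$ satisfying
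\begin{equation}\label{match}
\big(W_\cG\,p(q)\big)_i=Y_{\pi(i)}(\cH,k,\vartheta)\quad\text{for all } i\in J
\end{equation}
is closed and has empty interior.

\medskip
{\bf Proof.} The set is closed by continuity. Suppose that \dref{match} holds on an open set, and let $T=(I+k_1\cL_\cH)^{-1}$. Differentiate twice with respect to $\vartheta_b$. Since $p''>0$, we get
\begin{equation}\label{coef}
\sum_{j\in J,\ \pi(j)=b}(W_\cG)_{ij}=T_{\pi(i)b}
\end{equation}
for all $i\in J$ and all nodes $b$ of $\cH$. Summing over $b$ and using $T\one=\one$ gives $\sum_{j\in J}(W_\cG)_{ij}=1$. By \dref{W}, $J$ contains every node of $\cG$.

Now \dref{coef} reads $W_\cG\Pi=\Pi T$, that is, $\cL_\cG\Pi=k_1\Pi\cL_\cH$. If $b$ is outside the image of $\pi$, then column $b$ of the left side is zero. Thus no node in the image has a neighbor outside it. As $\cH$ is strongly connected, $\pi$ is surjective. Hence $\cH$ is a quotient of $\cG$, which contradicts $\cH\notin\fF$. \qed

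\medskip
{\bf Construction 1}. If $\fF=\fG$, take $E=\RR\times\{0\}$. Otherwise, proceed as follows.
\begin{itemize}
\item[1)] List pairs $(\cH_l,\Omega_l)$, $l=1,2,\dots$, where $\cH_l\in\fG\setminus\fF$ and $\Omega_l\subset(0,\infty)\times\RR$ is a compact rectangle, so that every $(\cH,k)$ with $\cH\in\fG\setminus\fF$ and $k_1>0$ is covered. Take disjoint copies $X_l$ of the Cantor set and continuous surjections $X_l\to\Omega_l$, all written $\sigma\mapsto k(\sigma)$.

\item[2)] Choose a compact box $Q_l$ of vectors indexed by the nodes of $\cH_l$. It must have nonempty interior, contain no multiple of $\one$, and have all coordinates at least $l$. Also, $Y(\cH_l,k,\vartheta)$ must be positive on $\Omega_l\times Q_l$. Such a box exists near $(l+1)\one$, because $\Omega_l$ is compact and $Y(\cH_l,k,(l+1)\one)=p(l+1)\one$.

\item[3)] Let $\Theta=\prod_lC(X_l,Q_l)$, with the product of the uniform topologies. For $\theta\in\Theta$, let $E(\theta)$ consist of $\RR\times\{0\}$ and all points
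\begin{equation}\label{points}
\big(Y_b(\cH_l,k(\sigma),\theta(\sigma)),\ \theta_b(\sigma)\big),
\end{equation}
where $l\geq1$, $\sigma\in X_l$ and $b$ is a node of $\cH_l$. Take $E=E(\theta)$, with $\theta$ given by Lemma 5 below.
\end{itemize}

For each $l$, the points \dref{points} form a compact set at height at least $l$. Thus $E(\theta)$ is closed. The proof of the next lemma follows the idea of the category construction of independent Cantor sets due to Mycielski and Kuratowski; see \cite[Section 19.A]{kechris}.

\medskip
{\bf Lemma 5}. There is a $\theta\in\Theta$ with the following property. If $\cG\in\fF$, $y=W_\cG\,p(q)$, and $(y_i,q_i)\in E(\theta)$ for all $i$, then $q=0$.

\medskip
{\bf Proof.} A \emph{pattern} consists of a graph $\cG\in\fF$, an integer $m\geq1$, and the following data for $\beta=1,\dots,m$:
\begin{itemize}
\item pairwise disjoint nonempty clopen sets $U_\beta\subseteq X_{l_\beta}$;
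\item pairwise disjoint nonempty sets $J_\beta$ of nodes of $\cG$;
\item maps $\pi_\beta$ from $J_\beta$ into the nodes of $\cH_{l_\beta}$.
\end{itemize}
There are countably many patterns. Given $\theta$ and $(\sigma_1,\dots,\sigma_m)\in\prod_\beta U_\beta$, put $q_j=\theta_{\pi_\beta(j)}(\sigma_\beta)$ for $j\in J_\beta$, and $q_j=0$ at the remaining nodes. We say that $\theta$ \emph{avoids} the pattern if no such $(\sigma_1,\dots,\sigma_m)$ satisfies
\begin{equation}\label{avoid}
\big(W_\cG\,p(q)\big)_i=Y_{\pi_1(i)}\big(\cH_{l_1},k(\sigma_1),\theta(\sigma_1)\big)\quad\text{for all } i\in J_1.
\end{equation}

Suppose that the property in the lemma fails for $\theta$. Represent each $(y_i,q_i)$ with $q_i\neq0$ in the form \dref{points}. Group these nodes by the point $\sigma$ used, and separate the distinct points by clopen sets. This gives a pattern that $\theta$ does not avoid. Since $\Theta$ is completely metrizable, it suffices by Lemma 2 to show that the set of $\theta$ avoiding a given pattern is open and dense.

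It is open because both sides of \dref{avoid} are continuous in $(\theta,\sigma_1,\dots,\sigma_m)$ and $\prod_\beta U_\beta$ is compact.

To prove density, fix $\theta$ and $\varepsilon>0$. First change $\theta$ on $U_2\cup\dots\cup U_m$ by less than $\varepsilon$, so that it becomes locally constant there. The vector $(q_j)_{j\notin J_1}$ now has finitely many possible values.

Fix $\sigma\in U_1$. By Lemma 4, each of these values excludes a closed set with empty interior of choices for $\theta(\sigma)$. Hence some $\vartheta\in Q_{l_1}$ with $\|\vartheta-\theta(\sigma)\|<\varepsilon$, used in place of $\theta(\sigma)$, violates \dref{avoid} for all of them. By continuity, the same $\vartheta$ has both properties throughout a clopen neighborhood of $\sigma$ in $U_1$. Cover $U_1$ by finitely many such neighborhoods, make them disjoint, and redefine $\theta$ on each as the corresponding constant. The result belongs to $\Theta$, avoids the pattern, and differs from the original by less than $\varepsilon$ everywhere. \qed

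\medskip
{\bf Theorem 1}. A family $\fF\subseteq\fG$ is the consensus family of some Lipschitz agent if and only if it is closed under quotients. In that case, the agents \dref{two} given by Construction 1 have the following properties.
\begin{itemize}
\item[(1)] On every $\cG\in\fF$, the protocol \dref{prot} with $c=1$ and $K=[-1\;\;0]$ achieves global consensus, and $z$ decays exponentially along each solution.
\item[(2)] On every $\cH\in\fG\setminus\fF$, the protocol \dref{prot} fails to achieve global consensus for all $c$ and $K$.
\end{itemize}

{\bf Proof.} Suppose that \dref{quot} holds. For any agent \dref{agent}, if $x$ is a solution on $\cH$ with parameters $(\kappa c,K)$, then $(\Pi\otimes I)x$ is a solution on $\cG$ with parameters $(c,K)$. Since $\pi$ is surjective, consensus on $\cG$ implies consensus on $\cH$. Thus every consensus family is closed under quotients. The converse follows from (1) and (2).

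To prove (1), note that $q(t)$ converges to some $q^*$ by \dref{sector}. Suppose that $q^*\neq0$. Then $y^*=W_\cG\,p(q^*)$ is positive, and $\tilde y=y-y^*$ satisfies
$$\dot{\tilde y}=-(y^+-y^*)-\cL\tilde y+p(q)-p(q^*).$$
Moreover, $\tilde y_i(y_i^+-y_i^*)\geq|\tilde y_i|\min\{|\tilde y_i|,y_i^*\}$. By Lemma 1, the function $V_1=\tilde y^TR\tilde y$ satisfies
$$\dot V_1\leq-\sqrt{V_1}\,\big(c_0\min\{\sqrt{V_1},1\}-2\|p(q)-p(q^*)\|\big)$$
for some $c_0>0$. Hence $y\to y^*$. It follows that $\dot q_i\to-\phi_E(y_i^*,q_i^*)$, and this limit is zero because $q_i$ converges. Thus $(y_i^*,q_i^*)\in E$ for all $i$. This contradicts Lemma 5, or the choice $E=\RR\times\{0\}$ when $\fF=\fG$.

Therefore $q\to0$. The points \dref{points} have height at least 1, so $\dot q=-q$ for large $t$. Let $e=y-(r^Ty)\one$ and $V_2=e^TRe$. Since $r^Te=0$ and $y\mapsto y^+$ is nondecreasing, $\sum_ir_ie_iy_i^+\geq0$. Lemma 1 gives
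$$\dot V_2\leq-2a(\cL)V_2+2\sqrt{V_2}\,\|p(q)\|,$$
so $e$ also decays exponentially.

To prove (2), first let $k_1>0$. Choose $l$ and $\sigma\in X_l$ with $\cH_l=\cH$ and $k(\sigma)=k$. The state $q=\theta(\sigma)$, $y=Y(\cH,k,q)$ has $\dot y=0$ by \dref{Y}, and $\dot q=0$ by \dref{points}. It is an equilibrium at which $q$ is not a multiple of $\one$.

Now let $k_1\leq0$. Take $q(0)=0$, and let $y(0)$ be nonconstant with negative entries. Then $q\equiv0$ and $r^Ty$ is nonincreasing. If consensus were reached, all $y_i$ would eventually be negative, so that $\dot y=-k_1\cL_\cH y$. All eigenvalues of $-k_1\cL_\cH$ have nonnegative real parts. The disagreement can therefore tend to zero only if it is already zero. This is impossible, since the consensus subspace is invariant in both time directions. \qed

\medskip
{\bf Remark 1}. For a linear agent, the consensus family is empty or equal to $\fG$. Under the LMI of \cite{source}, it equals $\fG$. In contrast, take any isomorphism-invariant class of strongly connected $N$-node graphs and add all strongly connected graphs with fewer nodes. The result is closed under quotients. Thus, among graphs of one size, \emph{every} graph property is the exact consensus condition of some Lipschitz agent.

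\medskip
{\bf Remark 2}. Order two is minimal. For a scalar agent with $B\neq0$, the consensus LMI of \cite{source} is always feasible, and for $B=0$ the graph has no effect.

\section{A Size Limit for Global $H_\infty$ Consensus}

Construction 1 is not explicit, and Theorem 1 concerns only the protocol \dref{prot} without disturbances. This section gives an explicit agent, includes disturbances, and allows all protocols of the form
\begin{equation}\label{gen}
\dot\xi=g(\xi,z),\qquad u=h(\xi,z),\qquad g(0,0)=0,\quad h(0,0)=0.
\end{equation}
Here $\xi$ has any finite dimension, $u$ collects all inputs, and $g,h$ are continuously differentiable. We call \dref{gen} \emph{linear} if $g$ and $h$ are linear. In Definition 1, the initial state now includes $\xi(0)$.

Since $x_i-x_j=z_i-z_j$, the form \dref{gen} permits any graph, different gain matrices on different edges, and the exchange of controller states. It also covers adaptive protocols such as those in \cite{li2013}, with $\xi$ the deviation of the weights from their initial values.

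Consider the third-order agents
\begin{equation}\label{three}
\dot y_i=v_i+\omega_i^y,\qquad
\dot v_i=-v_i+q_i+u_i+\omega_i^v,\qquad
\dot q_i=-\phi(v_i,q_i)+\omega_i^q,
\end{equation}
where $\phi$ has Lipschitz constant $\alpha$ and satisfies \dref{sector}. One may regard $y_i$ as a position, $v_i$ as a velocity, and $q_i$ as a thrust whose decay depends on the velocity.

\medskip
{\bf Algorithm 1}. For the agents \dref{three} on a balanced graph $\cG\in\fG$, choose the parameters of \dref{prot} in two steps.
\begin{itemize}
\item[1)] Take $K=[-1\;\;{-1}\;\;0]$.
\item[2)] Take any $c\geq1/a(\cL)$.
\end{itemize}

{\bf Lemma 6}. Suppose that, for a given $N$, there is a $\mu$ such that
\begin{equation}\label{margin}
\|q\|\leq\mu\|\phi(\bar q\one,q)\|\quad\text{for all } q\in\RR^N.
\end{equation}
Let $\nu=1+\mu^2(1+3\alpha^2)$. On every balanced $\cG\in\fG$ with $N$ nodes, Algorithm 1 achieves global consensus, with exponential convergence and $H_\infty$ performance $\gamma=60\nu$.

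\medskip
{\bf Proof.} The matrix $c\cL$ maps $\one^\perp$ into itself and satisfies $e^Tc\cL e\geq\|e\|^2$ there. Let $\Gamma$ be its inverse on $\one^\perp$, extended by $\Gamma\one=0$. Then $\|\Gamma\|\leq1$ and $c\cL\Gamma=\cM$. Put $d=\phi(v,q)$, so that $\dot q=-d+\omega^q$, and define
$$\eta_1=\cM(y+v)-\Gamma q,\qquad \eta_2=\cM y-\Gamma q,\qquad \eta_3=(I-\cM)(v-q).$$
Using $u=-c\cL(y+v)$, we obtain
$$\begin{aligned}
\dot\eta_1&=-c\cL\eta_1+\big[\cM(\omega^y+\omega^v)-\Gamma\dot q\big],\\
\dot\eta_2&=-\eta_2+\eta_1+\big[\cM\omega^y-\Gamma\dot q\big],\\
\dot\eta_3&=-\eta_3+\big[(I-\cM)(\omega^v-\dot q)\big].
\end{aligned}$$
Each bracket has norm at most $\|d\|+2\|\omega\|$. Since $\eta_1\in\one^\perp$, the stacked vector $\eta$ satisfies
$$\eta^T\dot\eta\leq-\tfrac12\|\eta\|^2+\sqrt3\,\|\eta\|(\|d\|+2\|\omega\|)
\leq-\tfrac14\|\eta\|^2+6\|d\|^2+24\|\omega\|^2.$$
By \dref{sector}, $q^T\dot q\leq-\|d\|^2+\|q\|\|\omega\|$. Hence $V_3=2\|\eta\|^2+13\|q\|^2$ satisfies
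\begin{equation}\label{V3}
\dot V_3\leq-\|\eta\|^2-\|d\|^2+96\|\omega\|^2+26\|q\|\|\omega\|.
\end{equation}

Since $v-\bar q\one=\eta_1-\eta_2+\eta_3$, condition \dref{margin} gives $\|q\|\leq\mu(\|d\|+\sqrt3\,\alpha\|\eta\|)$. Thus
$$\Sigma:=\|\eta\|^2+\|q\|^2\leq\nu(\|\eta\|^2+\|d\|^2).$$
Substituting this and $26\|q\|\|\omega\|\leq\Sigma/(2\nu)+338\nu\|\omega\|^2$ into \dref{V3} yields
\begin{equation}\label{diss}
\dot V_3\leq-\frac{\Sigma}{2\nu}+434\nu\|\omega\|^2.
\end{equation}
Finally, $\Sigma\leq V_3\leq13\Sigma$ and
$$\|z\|^2=\|\eta_2+\Gamma q\|^2+\|\eta_1-\eta_2\|^2+\|\cM q\|^2\leq4\Sigma.$$
For $\omega=0$, \dref{diss} gives exponential consensus. From the zero initial state, it gives $\int_0^\infty\|z\|^2dt\leq3472\,\nu^2\int_0^\infty\|\omega\|^2dt$, which implies \dref{perf}. \qed

\medskip
The next lemma describes the response of a linear protocol to constant thrusts. Set $\omega=0$, omit the equation for $q$, and regard $q$ as a constant input. The state $\chi=(y,v,\xi)$ then obeys a linear system
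\begin{equation}\label{frozen}
\dot\chi=\mathcal A\chi+\mathcal Bq.
\end{equation}
Since $\phi(v,0)=0$, its solutions with $q=0$ are solutions of the actual network.

\medskip
{\bf Lemma 7}. Suppose that every solution of \dref{frozen} with $q=0$ has $z\to0$, or that every such solution has square integrable $z$. Then \dref{frozen} has a solution polynomial in $t$ for each constant $q$. Every polynomial solution satisfies $v(t)=P(t)\one$ for a scalar polynomial $P$.

\medskip
{\bf Proof.} Split $\mathcal A$ into an invertible block and a nilpotent block. The first has a constant particular solution, and the second has polynomial solutions.

Write $\cM y=\mathcal C\chi$. The entries of $\mathcal Ce^{\mathcal At}$ are exponential polynomials, so either hypothesis makes them decay exponentially. By variation of constants, $\cM y$ is bounded on $[0,\infty)$ along every solution of \dref{frozen}. Along a polynomial solution it is therefore constant, and its derivative $\cM v$ is zero. \qed

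\medskip
{\bf Theorem 2}. Let $M\geq2$ be an integer and $m=M+1$. Consider the agents \dref{three} with
\begin{equation}\label{cap}
\phi(v,q)=\min\big\{q,\ \max\{0,\ mv-q\}\big\}.
\end{equation}
\begin{itemize}
\item[(1)] On every balanced, strongly connected graph with $N\leq M$, Algorithm 1 achieves global consensus with an $H_\infty$ performance $\gamma$ depending only on $M$.
\item[(2)] If $N>M$, no linear protocol \dref{gen} achieves global consensus.
\item[(3)] If $N>M$, no protocol \dref{gen} has a finite $H_\infty$ performance.
\end{itemize}

{\bf Proof.} The function \dref{cap} satisfies \dref{sector} and has Lipschitz constant $\alpha=\sqrt{m^2+1}$.

To prove (1), let $\delta=\max_i|\phi(\bar q,q_i)|$ and $Q=\max_iq_i$. Since $\phi(v,q)=q$ for $q\leq0$, we have $q_i\geq-\delta$ for all $i$. If $Q>\delta$, then \dref{cap} forces $m\bar q-Q\leq\delta$. Combining this with $N\bar q\geq Q-(N-1)\delta$ gives
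$$Q\leq(m-N)Q\leq\big(N+m(N-1)\big)\delta\leq m^2\delta.$$
Thus \dref{margin} holds with $\mu=m^{5/2}$, and Lemma 6 applies.

To prove (2), suppose that a linear protocol achieves global consensus, so that Lemma 7 applies. For $q=\one$, system \dref{frozen} has the solution
$$\chi^0:\qquad y=t\one,\quad v=\one,\quad \xi=0,$$
because the protocol sees $z=0$. Choose polynomial solutions $\chi^i$ for $q=\mathbf e_i$, $i<N$. Then $\chi^N=\chi^0-\sum_{i<N}\chi^i$ is a polynomial solution for $q=\mathbf e_N$. By Lemma 7, the velocity in $\chi^i$ is $P_i(t)\one$, and
\begin{equation}\label{sum}
P_1(t)+\dots+P_N(t)=1.
\end{equation}
Finitely many real polynomials have a fixed order for large $t$. Hence there are $i$ and $t_0$ such that $P_i(t)\leq1/N\leq1/m$ for all $t\geq t_0$. For these times,
$$\phi(P_i(t),1)=0,\qquad \phi(P_i(t),0)=0.$$
Therefore $\chi^i(t+t_0)$, together with $q\equiv\mathbf e_i$, solves the nonlinear network for $t\geq0$. Along this solution $\|z\|$ is bounded away from zero, a contradiction.

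To prove (3), first let the protocol be linear. Restrict $\xi$ to the subspace reachable from zero by inputs $z$ with $\sum_iz_i=0$. This does not change any response from the zero initial state.

Every state $(x,\xi)$ of the restricted network can be reached from zero by a bounded disturbance on $[0,1]$. Indeed, take a smooth path from $0$ to $x$, and add a smooth correction supported in $(0,1)$ that steers the controller to $\xi$. Such corrections reach the whole reachable subspace, since they are dense among square integrable inputs and the subspace is finite-dimensional. Then solve \dref{three} for $\omega$.

Setting $\omega=0$ after time 1, we see that a finite $H_\infty$ performance makes $z$ square integrable along every undisturbed solution. Lemma 7 applies again, and the solution constructed in part (2) gives a contradiction.

Now suppose that a general protocol \dref{gen} has performance $\gamma$. Apply the disturbance $\varepsilon\omega$, with $\varepsilon>0$, and divide all states by $\varepsilon$. The agent equations are unchanged, because \dref{cap} is positively homogeneous. The protocol becomes
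$$\dot\xi=g(\varepsilon\xi,\varepsilon z)/\varepsilon,\qquad u=h(\varepsilon\xi,\varepsilon z)/\varepsilon.$$
As $\varepsilon\to0$, these maps converge locally uniformly to the linearizations of $g$ and $h$ at the origin. The limiting network is globally Lipschitz, so by Gronwall's inequality the solutions converge uniformly on each interval $[0,T]$. The linearized protocol thus satisfies $\int_0^T\|z\|^2dt\leq\gamma^2\int_0^\infty\|\omega\|^2dt$ for all $T$ and $\omega$. This has just been excluded. \qed

\medskip
{\bf Remark 3}. Part (1) has the decoupled form of \cite[Theorem 2]{source}. The gain and the performance level are fixed, and the graph enters only through a lower bound on $c$. Even this conclusion, valid on all balanced, strongly connected graphs up to size $M$, does not imply that $M+1$ agents can reach consensus under \dref{prot} on any graph.

\medskip
{\bf Remark 4}. The obstruction is the identity \dref{sum}. A linear relative-state protocol can redistribute the agents' influence on their common velocity, but the total influence is always one. In \dref{cap}, a lone agent with positive thrust needs a share greater than $1/m$ for that thrust to decay. The fact that the steady state of a diffusively coupled network can reveal its size is known, and is used in \cite{lee} to count agents.

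\section{Extensions}

For the agents of Theorem 2, the exact condition on a general graph can be read from the vector $r$ in Lemma 1.

\medskip
{\bf Theorem 3}. Let $\cG$ have a directed spanning tree. The agents \dref{three}, \dref{cap} reach global consensus under \dref{prot} for some $c$ and $K$ if and only if $\min_ir_i>1/m$.

\medskip
{\bf Proof.} Suppose that consensus is achieved. Since $r^Tu=0$, the polynomial in Lemma 7 satisfies $\dot P=-P+r^Tq$. Hence
\begin{equation}\label{speed}
P\equiv r^Tq.
\end{equation}
If $r_i\leq1/m$, then $q\equiv\mathbf e_i$ gives a nonconsensus solution, as in Theorem 2.

Conversely, take $K=[-1\;\;{-1}\;\;0]$ and any $c>0$. By \dref{sector}, $q\to q^*$. With $s=y+v$, we have $\dot s=q-c\cL s$ and $\dot v=-v+\dot s$. By Lemma 1, $\dot s$ tends to $(r^Tq^*)\one$, and hence so does $v$. Since $q$ converges, $\phi(r^Tq^*,q_i^*)=0$ for all $i$. Thus $q^*$ is nonnegative, and $q_i^*>0$ would imply
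$$q_i^*\geq m\,r^Tq^*\geq mr_iq_i^*>q_i^*.$$
So $q\to0$, $v\to0$ and $\cL s\to0$, which gives consensus. \qed

\medskip
{\bf Remark 5}. A follower has $r_i=0$, so these agents cannot follow a leader under \dref{prot}. This is unavoidable for an agent with a size limit. If one follower could track a leader, then any number could do so on a directed star.

\medskip
The admissible sizes need not form an interval. Call $S\subseteq\{2,3,\dots\}$ \emph{divisor-closed} if it contains every divisor $m\geq2$ of each of its elements.

\medskip
{\bf Theorem 4}. For any Lipschitz agent, the set of $N$ such that all balanced $N$-node graphs in $\fG$ belong to its consensus family is divisor-closed. Conversely, let $S$ be divisor-closed, and consider \dref{three} with $\phi=\phi_E$, where
$$E=(\RR\times\{0\})\cup\{(m,m^2):\ m\in\{2,3,\dots\}\setminus S\}.$$
Let $\cG\in\fG$ be balanced and have $N$ nodes. If $N\in S$, Algorithm 1 achieves global consensus with an $H_\infty$ performance depending only on $N$. If $N\notin S$, no protocol \dref{prot} achieves global consensus.

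\medskip
{\bf Proof.} Let $\cH\in\fG$ be balanced, and let $\cL_0$ be the Laplacian of a complete graph. The graph with Laplacian $\cL_\cH\otimes I+I\otimes\cL_0$ is balanced and strongly connected. It has $\cH$ as a quotient, with $\Pi=I\otimes\one$. The first assertion follows from Theorem 1.

Let $N\notin S$, and suppose that \dref{prot} achieves consensus. By Lemma 7 and \dref{speed}, system \dref{frozen} with $q=N^2\mathbf e_1$ has a solution with $v\equiv N\one$. Both $(N,N^2)$ and $(N,0)$ lie in $E$. This is therefore a nonconsensus solution of the nonlinear network, a contradiction.

Let $N\in S$. We verify \dref{margin}. Put $\delta=\max_i|\phi_E(\bar q,q_i)|$, and choose points $(v_i',q_i')\in E$ within distance $\delta$ of $(\bar q,q_i)$. If $q'=0$, then $\max_i|q_i|\leq\delta$. Otherwise, let $(m,m^2)$ be the highest chosen point. Then
$$\max_i|q_i|\leq m^2+\delta,\qquad \Big|\frac1N\sum_iq_i'-m\Big|\leq2\delta.$$
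If $m\geq2N$, the second inequality gives $2\delta\geq m^2/N-m\geq m^2/(2N)$.

If $m<2N$, there are two possibilities. If another point off the axis was chosen, its first coordinate differs from $m$ by at least 1, so $2\delta\geq1$. If only $(m,m^2)$ was chosen, say $j$ times, then $2\delta\geq m|jm-N|/N\geq1/N$, because $m\notin S$ cannot divide $N$.

In every case $m^2\leq8N^3\delta$. Thus \dref{margin} holds with $\mu=9N^{7/2}$, and Lemma 6 completes the proof. \qed

\section{Illustrative Examples}

{\bf Example 1}. Take $M=2$ in Theorem 2, so that the undisturbed agents are
$$\dot y_i=v_i,\qquad \dot v_i=-v_i+q_i+u_i,\qquad \dot q_i=-\min\{q_i,\max\{0,3v_i-q_i\}\}.$$
Two mutually coupled agents reach global $H_\infty$ consensus with $K=[-1\;\;{-1}\;\;0]$ and any $c\geq1/2$. For three agents on the complete graph, the same gain and any $c>0$ admit the solution
$$q=\mathbf e_1,\qquad v=\frac13\one,\qquad y=\frac t3\one+\frac1{3c}\mathbf e_1.$$
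Indeed, $u=\frac13[-2\;\;1\;\;1]^T$, so $\dot v=0$, and $3v_1-q_1=0$, so $\dot q=0$. By Theorem 2, every other linear protocol \dref{gen} fails as well.

\medskip
{\bf Example 2}. Every node of a directed cycle has exactly one neighbor. It follows from \dref{quot} that its quotients are the directed cycles whose lengths divide its own. Theorem 1 therefore gives a second-order agent that can reach global consensus under \dref{prot} on the directed cycle of length seven and, up to isomorphism, on no other strongly connected graph.

\medskip
{\bf Example 3}. The set of primes is divisor-closed. By Theorem 4, there is a third-order agent for which \dref{prot} can achieve global $H_\infty$ consensus on a connected undirected graph if and only if the number of agents is prime.

\section{Conclusion}

This paper has shown that closure under quotients is the only restriction on the strongly connected graphs on which Lipschitz agents can reach global consensus under the static linear protocol. It has also given agents that admit a decoupled $H_\infty$ design on balanced, strongly connected graphs up to a prescribed size, and no finite-dimensional linear time-invariant relative-state design beyond that size. The negative results do not cover time-varying or nonsmooth protocols, or protocols that use absolute states. It remains open whether a size limit can hold against all causal relative-state protocols, and which graph families occur when an $H_\infty$ performance is also required.

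\end{document}
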